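\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wsym}{\mathcal{W}_{\mathsf{sym}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{An Arithmetic Criterion for the \\ Symmetrization of Reversible Markov Chains}
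\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reversible Markov chains with a common rational stationary distribution $\pi$ can be mapped to symmetric chains without altering their Kazakos contrast. We determine all the distributions $\pi$ for which such a map exists, assuming neither linearity nor continuity. On two states, it always exists. On three states or more, it exists if and only if $\pi$ is algebraic and no Galois conjugate of $\pi$ has the origin in the convex hull of its entries. For rational $\pi$ on at least three states, we also show that the embedding of Wolfer and Watanabe has the least possible number of states.
\end{abstract}

\section{Introduction}

Splitting symbols is a basic tool of distribution testing. If the masses of a reference distribution are multiples of $1/\Delta$, cutting every symbol into pieces of mass $1/\Delta$ makes the reference uniform. This is one of the two steps in Goldreich's reduction of identity testing to uniformity testing \cite{goldreich}. Wolfer and Watanabe \cite{ww-reduction} carried this step over to Markov chains. Their embedding sends reversible chains with a common rational stationary distribution $\pi$ to symmetric chains on $\Delta$ states, where $\Delta$ is the common denominator of $\pi$, and preserves the contrast in which the testing problem is posed. Rationality is plainly needed if one only splits states. We ask whether it is needed at all.

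\paragraph{Informal problem statement ---}
We are given a positive distribution $\pi$ on a finite set. To every positive transition matrix that is reversible with respect to $\pi$, we must assign a symmetric transition matrix on a fixed finite set, so that all pairwise contrasts are unchanged. Any rule of assignment is allowed. For which $\pi$ is this possible, and how many states does it take?

\paragraph{Related work ---}
The contrast originates with Kazakos \cite{kazakos}. It was used for testing symmetric chains in \cite{ddg,cb}, and reversible chains in \cite{fw}. The closest results to ours are the symmetrization for rational $\pi$ of \cite[Corollary~4.3]{ww-geometry} and the proof in \cite{ww-reduction} that it preserves the contrast. We know of no earlier construction for irrational $\pi$, and of no impossibility result beyond the class of Markov embeddings. For a single matrix, Chuysurichay \cite{chuysurichay} proved that every positive stochastic matrix is strong shift equivalent over $\R_+$ to a doubly stochastic one; no arithmetic condition arises there. On the algebraic side, a nonzero algebraic number without positive conjugates is a root of a polynomial with positive rational coefficients \cite{dubickas,zaimi}. Our Lemma~\ref{lem:multiplier} is a multivariate form of this fact.

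\paragraph{Contribution ---}
We characterize the distributions $\pi$ for which symmetrization is possible (Theorem~\ref{thm:main}). For instance, it is possible for $\pi\propto(1,1,\sqrt[3]{2})$ and $\pi\propto(1,1,2+\sqrt2)$, and impossible for $\pi\propto(1,1,\sqrt2)$. On the positive side, we give linear contrast-preserving maps that are not Markov embeddings. The negative side applies to arbitrary maps, even ones defined only on a small neighbourhood of a reference chain. On $d\ge3$ states, we also find the least size of the symmetric state space, exactly when $\pi$ is rational and within a factor $d$ in general.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\X$ has $d\ge 2$ elements and $\pi=(\pi_x)_{x\in\X}$ is a positive probability vector. Vectors are columns, $e_x$ is a unit vector and $\one$ is the all-ones vector. We write $\circ$ for entrywise products and powers, $|A|$ for the entrywise modulus, and $\rho$ for the spectral radius. For $\xi=(\xi_x)_{x\in\X}$, we put $\pi\cdot\xi=\sum_x\pi_x\xi_x$ and $\xi^n=\prod_x\xi_x^{n_x}$.

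\paragraph{Chains and contrast ---}
Let $\W(\X)$ be the set of stochastic matrices on $\X$, and $\Wsym(\X)$ the subset of symmetric ones, which may be reducible. The family to be symmetrized is
\[
\V_\pi\doteq\{P\in\W(\X)\colon \pi_xP(x,z)=\pi_zP(z,x)>0\text{ for all }x,z\in\X\}.
\]
This is the test family of \cite{ww-reduction} for the complete connection graph, with the rationality assumption removed. The Kazakos contrast is
\[
K(P,P')\doteq1-\rho\big((P\circ P')^{\circ1/2}\big).
\]
It is continuous, and positive when $P,P'$ are distinct positive matrices.

\paragraph{Perron roots ---}
For a real symmetric $M$ and a positive vector $w$, let
\[
\lambda_w(M)\doteq\max_{f\ne0}\frac{f^\top Mf}{f^\top\diag(w)f}.
\]
Suppose that the off-diagonal entries of $M$ are nonnegative and that their support is a connected graph. By the Perron--Frobenius theorem, $\lambda_w(M)$ is then a simple eigenvalue of $\diag(w)^{-1}M$, and the only one with a positive eigenvector. The eigenvalue and its normalized eigenvector depend analytically on $M$.

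\paragraph{Pairs of states ---}
Let $\T$ be the set of two-element subsets of $\X$; we abbreviate $\{x,z\}$ to $xz$. The incidence map $\partial\colon\R^\T\to\R^\X$ is given by $(\partial t)_x=\sum_{\tau\ni x}t_\tau$. It is onto when $d\ge3$, since $\partial(e_{xy}+e_{xz}-e_{yz})=2e_x$.

\paragraph{Real algebraic geometry ---}
A Nash function is a real-analytic semialgebraic function. Such a function is algebraic over the field of rational functions. We rely on three classical facts.
\begin{enumerate}[(F1)]
\item The ring of Nash functions on a connected open semialgebraic set is Noetherian \cite[\S8.7]{bcr}. Hence the common zero set of any family of them is semialgebraic.
\item If the projection to $\R^k$ of a semialgebraic subset of $\R^k\times\R^l$ has an interior point, then the subset contains the graph of a Nash map over an open ball \cite[\S\S2.3, 2.9]{bcr}.
\item If a real homogeneous polynomial $g$ is positive on the closed probability simplex, then all coefficients of $(\sum_x\xi_x)^kg(\xi)$ are positive for large $k$ \cite{polya}.
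\end{enumerate}

\section{The symmetrization problem}

\begin{definition}
A \emph{symmetrizer} of a set $\U\subset\W(\X)$ is any map $\Phi\colon\U\to\Wsym(\Y)$, with $\Y$ finite, such that $K(\Phi(P),\Phi(P'))=K(P,P')$ for all $P,P'\in\U$. Its \emph{size} is $|\Y|$.
\end{definition}

\begin{definition}
The distribution $\pi$ is \emph{admissible} if its entries are algebraic numbers and, for every embedding $\sigma$ of the field $\Q(\pi_x\colon x\in\X)$ into $\C$, the convex hull of $\{\sigma(\pi_x)\colon x\in\X\}$ does not contain $0$.
\end{definition}

To count states we need a substitute for the common denominator. A \emph{multiplier} of $\pi$ is a nonzero homogeneous polynomial $c(\xi)$ with nonnegative real coefficients such that $(\pi\cdot\xi)\,c(\xi)$ has integer coefficients. Then $c(\one)$ is a positive integer, and we set
\[
\Delta(\pi)\doteq\min\{c(\one)\colon c\text{ is a multiplier of }\pi\},\qquad\min\emptyset=\infty .
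\]

\begin{theorem}
\label{thm:main}
Let $\U$ be a nonempty open subset of $\V_\pi$.
\begin{enumerate}[(i)]
\item If $d=2$, then $\U$ has a symmetrizer for every $\pi$.
\item If $d\ge3$, then $\U$ has a symmetrizer if and only if $\pi$ is admissible. In that case there is a linear map that preserves $K$ on all of $\W(\X)$ and sends $\V_\pi$ to irreducible symmetric chains.
\item If $d\ge3$ and $\pi$ is admissible, the least size of a symmetrizer of $\U$ lies between $\Delta(\pi)$ and $d\,\Delta(\pi)$. If moreover $\pi$ is rational, it equals the least common denominator of $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Given a multiplier, we let several customers travel through $\X$ according to $P$, and use the multiplier to decide who moves next. The configuration of customers then has a rational stationary distribution even if $\pi$ is irrational, so its states can be split (Section~\ref{sec:networks}). Conversely, we show that every symmetrizer conceals such a network (Section~\ref{sec:rigidity}). We extract from it an algebraic symmetrizer, continue this map analytically up to the identity matrix, and expand it there. When $\X$ contains a triangle, a sum-of-squares identity forces the states of the limiting chain to carry integer occupation numbers, whose generating polynomial yields a multiplier. The steps are assembled in Section~\ref{sec:proof}.
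\end{proof}

\begin{remark}
For $\theta>0$, the distribution $\pi\propto(1,1,\theta)$ is admissible exactly when $\theta$ is algebraic and has no negative real conjugate. The stationary distribution of the maximal-entropy random walk on a connected undirected graph is always admissible. Indeed, $\pi_x\propto v_x^2$ for a Perron vector $v$ of the adjacency matrix, and $v$ can be chosen over a totally real field, so that all conjugates of $\pi$ are positive.
\end{remark}

\begin{remark}
Let $d\ge3$. Every nonempty open set of positive reversible chains meets some $\V_\pi$ with $\pi$ not algebraic, and therefore has no symmetrizer. So no exact symmetrization covers the setting of \cite{fw}, in which the stationary distributions are only assumed to be close.
\end{remark}

\begin{remark}
The obstruction is stable at each fixed size. If $d\ge3$ and $|\Y|<\Delta(\pi)$, there are $\eta>0$ and a finite subset of $\U$ on which every map into $\Wsym(\Y)$ changes some contrast by more than $\eta$. Otherwise compactness of the product space $\Wsym(\Y)^{\U}$ would give a symmetrizer. We do not estimate $\eta$, and we do not study necessity for sparser connection graphs.
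\end{remark}

\section{Symmetrization by closed networks}
\label{sec:networks}

\paragraph{Multipliers ---}
We begin with the arithmetic.

\begin{lemma}
\label{lem:multiplier}
The distribution $\pi$ has a multiplier if and only if it is admissible, and it then has one with all coefficients positive. If $\pi$ is rational, $\Delta(\pi)$ is its least common denominator.
\end{lemma}

\begin{proof}
Let $\pi$ be admissible, and put $g(\xi)=\prod_{\sigma\ne\mathrm{id}}(\sigma(\pi)\cdot\xi)$. This form is real, has no zero on the simplex, and satisfies $g(\one)=1$. By (F3), some $(\sum_x\xi_x)^kg$ has positive coefficients. The norm $(\pi\cdot\xi)g$ has rational coefficients, so an integer multiple of $(\sum_x\xi_x)^kg$ is a multiplier.

Conversely, let $c$ be a multiplier and $\Pi=(\pi\cdot\xi)c$. Up to scalars, the irreducible factors over $\C$ of an integer polynomial have algebraic coefficients. As $\sum_x\pi_x=1$, the vector $\pi$ is algebraic, and every $\sigma(\pi)\cdot\xi$ divides $\Pi$. Suppose that $\sigma(\pi)\cdot\zeta=0$ for a probability vector $\zeta$ with support $S$. Taking the terms of lowest degree in the variables outside $S$, we see that $\sum_{x\in S}\sigma(\pi_x)\xi_x$ divides a nonzero polynomial with nonnegative coefficients. That polynomial vanishes at the positive point equal to $\zeta$ on $S$ and to $1$ elsewhere, which is absurd.

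Finally, let $\pi=p/\Delta$ with $\Delta$ the least common denominator. The constant $\Delta$ is a multiplier. The form $p\cdot\xi$ is primitive, so by Gauss's lemma $c/\Delta$ has integer coefficients for every multiplier $c$. Hence $c(\one)\ge\Delta$.
\end{proof}

\paragraph{Network embeddings ---}
Identify $\X$ with $\Z/d\Z$. Let $c=\sum_jc_j\xi^j$ be a multiplier, with $c_j=0$ for exponents that do not occur. The coefficients of $(\pi\cdot\xi)c$ are the nonnegative integers
\[
N_n=\sum_x\pi_xc_{n-e_x}.
\]
Let $\Y=\{(n,i,b)\colon1\le i\le N_n,\ b\in\Z/d\Z\}$, so that $|\Y|=d\,c(\one)$. For a matrix $A$ on $\X$, define
\begin{equation}
\label{eq:network}
\Phi_c(A)\big((j+e_x,i,b),(j+e_z,i',b')\big)=\frac{c_j\,\pi_xA(x,z)}{N_{j+e_x}N_{j+e_z}}
\quad\text{if }c_j>0\text{ and }b'=\begin{cases}b&x\ne z,\\x-b&x=z,\end{cases}
\end{equation}
and set all other entries to zero. A pair of states determines $(j,x,z)$, so the definition is unambiguous; this is the purpose of the register $b$.

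In words, $n_x$ customers wait at site $x$. A site $x$ is served with probability $\pi_xc_{n-e_x}/N_n$, one of its customers moves according to $P(x,\cdot)$, and the index $i$ is redrawn uniformly. Each step consumes one transition of $P$, so the chain can be simulated without knowing $P$, from one independent trajectory per customer. The process $n$ is a closed queueing network with state-dependent service rates, of a classical reversible kind \cite{kelly,whittle}. What we add is the preservation of the contrast and the arithmetic choice of the rates.

\begin{lemma}
\label{lem:network}
The linear map $\Phi_c$ sends $\W(\X)$ to $\W(\Y)$, sends $\V_\pi$ to $\Wsym(\Y)$, and preserves $K$. If all coefficients of $c$ are positive, it sends positive matrices to irreducible ones.
\end{lemma}

\begin{proof}
Suppose that $Ar=\lambda r$ with $r>0$, and put $R(n,i,b)=r^n$. Then
\[
(\Phi_c(A)R)(n,i,b)=\frac1{N_n}\sum_x\pi_xc_{n-e_x}\,r^{n-e_x}\sum_zA(x,z)r_z=\lambda r^n .
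\]
Taking $r=\one$ shows that stochastic matrices go to stochastic matrices. Taking the Perron vector shows that $\rho(\Phi_c(A))=\rho(A)$ for positive $A$, and by continuity for nonnegative $A$. Every entry of $\Phi_c(A)$ is a fixed nonnegative multiple of a single entry of $A$, so
\[
(\Phi_c(P)\circ\Phi_c(P'))^{\circ1/2}=\Phi_c\big((P\circ P')^{\circ1/2}\big),
\]
and $K$ is preserved. Symmetry follows from \eqref{eq:network} and detailed balance, because $b\mapsto x-b$ is an involution. If $c$ and $P$ are positive, every configuration $n$ can be reached without changing $b$, and one loop at the site $x=b+b'$ turns $b$ into any $b'$. This gives irreducibility.
\end{proof}

As an example, let $\pi\propto(1,1,\theta)$ with $\theta=(3+\sqrt5)/2$. The factorization
\[
(\xi_1+\xi_2+\theta\xi_3)(\xi_1+\xi_2+\theta^{-1}\xi_3)=(\xi_1+\xi_2)^2+3(\xi_1+\xi_2)\xi_3+\xi_3^2
\]
gives a symmetrizer with two customers and $33$ states.

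\paragraph{Two states ---}
When $d=2$, the three-customer network can be deformed, and the extra parameter removes the arithmetic constraint.

\begin{lemma}
\label{lem:two}
If $\X=\{0,1\}$, then $\V_\pi$ has a symmetrizer for every $\pi$.
\end{lemma}

\begin{proof}
We may assume $\pi_0\ne\pi_1$. Let $C$ be the symmetric weighted adjacency matrix of a $4$-cycle, with weights $g_1,g_2,g_3,g_4>0$ on the edges $12,23,34,41$. Put $\eta=(g_1^{-1}+g_3^{-1}+g_4^{-1})^{-1}$ and
\begin{gather*}
m_0=(g_1+g_4,\ g_2+\eta,\ g_3-\eta,\ 0),\qquad m_1=(0,\ g_1-\eta,\ g_2+\eta,\ g_3+g_4),\\
R(s)=\Big(1+\frac{\eta}{g_1}(s^2-1),\ s,\ s^2,\ s^3-\frac{\eta}{g_3}(s^3-s)\Big).
\end{gather*}
Then $m_0,m_1\ge0$, $R(1)=\one$, and $R(s)>0$ for $s>0$. A check of each coordinate gives
\begin{equation}
\label{eq:two}
CR(s)=(s\,m_0+s^{-1}m_1)\circ R(s).
\end{equation}
The map $g\mapsto N=\pi_0m_0+\pi_1m_1$ is homogeneous of degree one and extends smoothly to $g_4=0$. Its partial derivatives there are
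\[
(\pi_0,\pi_1,0,0),\quad(0,\pi_0,\pi_1,0),\quad(0,0,\pi_0,\pi_1),\quad(\pi_0,\pi_0-\pi_1,\pi_1-\pi_0,\pi_1),
\]
with determinant $\pm2\pi_0\pi_1(\pi_1-\pi_0)\ne0$. The image of the positive orthant thus contains an open cone, and we can choose $g>0$ so that $N$ is an integer vector.

Take as states the triples $(u,i,b)$ with $1\le u\le4$, $1\le i\le N_u$ and $b\in\Z/2\Z$. For a positive $A$ with $\pi_0A(0,1)=\pi_1A(1,0)$, let $\Phi(A)$ have the entries
\[
\frac{\pi_0A(0,1)C(u,v)}{N_uN_v}\ \text{ at }((u,i,b),(v,i',b)),\ u\ne v,
\qquad
\frac{\pi_xA(x,x)m_x(u)}{N_u^2}\ \text{ at }((u,i,b),(u,i',x-b)),
\]
and zeros elsewhere. This matrix is symmetric. If $(1,s)^\top$ is the Perron vector of $A$, then by \eqref{eq:two} the function $(u,i,b)\mapsto R_u(s)$ is a positive eigenvector of $\Phi(A)$ with eigenvalue $\rho(A)$. We conclude as in Lemma~\ref{lem:network}.
\end{proof}

\section{Rigidity of contrast-preserving maps}
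\label{sec:rigidity}

In this section $d\ge3$, and we assume that a nonempty open set $\U\subset\V_\pi$ has a symmetrizer $\Phi$ of size $\bar N$. Our goal is a multiplier with $c(\one)\le\bar N$.

We use the square roots of the stationary edge probabilities as coordinates. Consider the convex domain
\[
\Omega\doteq\Big\{\alpha\in\C^\T\colon\sum_{\tau\ni x}|\alpha_\tau|^2<\pi_x\text{ for all }x\Big\},
\]
and let $\Omega_+$ be the set of its points with positive real coordinates. Setting $P_\alpha(x,z)=\alpha_{xz}^2/\pi_x$ for $x\ne z$ identifies $\Omega_+$ with $\V_\pi$. Define a symmetric matrix $a(\alpha)$, bounded and holomorphic on $\Omega$, by
\[
a_{xz}(\alpha)=\frac{\alpha_{xz}}{(\pi_x\pi_z)^{1/4}}\quad(x\neq z),\qquad
a_{xx}(\alpha)=\Big(1-\frac1{\pi_x}\sum_{\tau\ni x}\alpha_\tau^2\Big)^{1/2},\quad\re a_{xx}>0 .
\]
A diagonal similarity gives $1-K(P_\alpha,P_\beta)=\rho(a(\alpha)\circ a(\beta))$ on $\Omega_+^2$, and $\rho(a(\alpha)^{\circ2})=1$ for every real $\alpha\in\Omega$.

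\paragraph{Regularity ---}
We first replace $\Phi$ by an algebraic map.

\begin{lemma}
\label{lem:nash}
There are a connected undirected graph $(\Y,\E)$, loops allowed, with $|\Y|\le\bar N$, an open ball $B\subset\Omega_+$, and a Nash map $F$ on $B$ with the following properties. Each $F(\alpha)$ is a symmetric matrix on $\Y$, positive on $\E$ and zero elsewhere, $F(\alpha)^{\circ2}$ is stochastic, and
\begin{equation}
\label{eq:isometry}
\rho(F(\alpha)\circ F(\beta))=\rho(a(\alpha)\circ a(\beta))\qquad(\alpha,\beta\in B).
\end{equation}
\end{lemma}

\begin{proof}
Fix a support pattern of symmetric stochastic matrices of size $\bar N$, and let $\mathcal S$ be the relatively open polytope of such matrices with exactly this support. For $S\in\mathcal S$, let $S_1,\dots,S_k$ be its irreducible blocks. The function
\[
f\big((\alpha,S),(\beta,S')\big)=\prod_{i=1}^k\big[K(S_i,S_i')-K(P_\alpha,P_\beta)\big]
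\]
is symmetric and Nash on $(\Omega_+\times\mathcal S)^2$, since the Perron roots involved are simple. For $\Gamma\subset\Omega_+\times\mathcal S$, let $\Gamma^\perp=\{p\colon f(p,p')=0\text{ for all }p'\in\Gamma\}$. This set is semialgebraic by (F1).

Let $\Gamma$ be the part of the graph of $\Phi$ that lies in $\Omega_+\times\mathcal S$. Since $K(S,S')=\min_iK(S_i,S'_i)$, we have $\Gamma\subset\Gamma^\perp$, and therefore $\Gamma\subset\Gamma^{\perp\perp}\subset\Gamma^\perp$. So $f$ vanishes on $\Gamma^{\perp\perp}\times\Gamma^{\perp\perp}$.

As the pattern varies, the projections to $\Omega_+$ of the finitely many semialgebraic sets $\Gamma^{\perp\perp}$ cover $\U$. One of them has an interior point. By (F2), the corresponding set contains the graph of a Nash map $\alpha\mapsto S(\alpha)$ over a ball $B$. A product of analytic functions then vanishes on $B\times B$, so one factor, say the $i$th, vanishes identically. Take $F=S_i^{\circ1/2}$.
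\end{proof}

\paragraph{Analytic continuation ---}
We next extend $F^{\circ2}$ to all of $\Omega$. Polarizing an isometry relation and continuing it is an idea from K\"ahler geometry \cite{calabi,mok}. Here the monodromy is controlled by a version of Wielandt's equality case \cite{wielandt}. Let $\theta_x\colon\Omega\to\Omega$ change the signs of the coordinates $\alpha_\tau$ with $\tau\ni x$.

\begin{lemma}
\label{lem:continuation}
The map $F^{\circ2}$ extends to a holomorphic map $q$ on $\Omega$, whose values are symmetric matrices with unit row sums, and
\begin{enumerate}[(a)]
\item $\rho(|q(\alpha)|)=\rho(|a(\alpha)|^{\circ2})$ for all $\alpha\in\Omega$;
\item $q(\alpha)$ is real and nonnegative for real $\alpha\in\Omega$;
\item $q(\theta_x\alpha)=q(\alpha)$ for all $x$ and $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: multiple eigenvalues.}
Let $D(\alpha,\beta)$ be the discriminant of the characteristic polynomial of $a(\alpha)\circ a(\beta)$. We claim that $D(\alpha,\cdot)\not\equiv0$ for all $\alpha$ outside an algebraic set $W$ of complex codimension at least two.

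Put $h_{xz}=a_{xx}^2-a_{zz}^2$, with one ordering fixed for each pair. These are linear forms in the squares $\alpha_\tau^2$. Because $\partial$ is onto, the forms of two different pairs are linearly independent. Because $d\ge3$, so are $h_\tau$ and $\alpha_\tau^2$. Thus the union $W$ of the sets $\{h_\tau=h_{\tau'}=0\}$, $\tau\ne\tau'$, and $\{h_\tau=\alpha_\tau=0\}$ has codimension two.

Let $\alpha\in\Omega\setminus W$. If no $h_\tau(\alpha)$ vanishes, then $a(\alpha)\circ a(0)$ is diagonal with distinct entries. Otherwise exactly one $h_\tau(\alpha)$ vanishes, and $\alpha_\tau\ne0$. For $\beta=te_\tau$, the matrix is then diagonal apart from the $2\times2$ block on $\tau$. The diagonal entries of this block differ by $O(t^2)$, and its off-diagonal entries are a nonzero multiple of $t$. All eigenvalues are thus distinct for small $t\neq0$, which proves the claim.

\emph{Step 2: branches.}
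The entries of $F$ on $\E$ are nonzero algebraic functions. Let $Z$ be the union of the coordinate hyperplanes and of the zero sets of the leading coefficients, constant coefficients and discriminants of their minimal polynomials. Fix $\alpha_0\in B\setminus(Z\cup W)$. The germ of $F$ at $\alpha_0$ continues along every path in the connected set $\Omega\setminus Z$. Every branch is symmetric, has support exactly $\E$, and satisfies $F^{\circ2}\one=\one$.

Choose a small complex ball $B_0\subset\Omega\setminus Z$ centred at $\alpha_0$. The two simple eigenvalues in \eqref{eq:isometry} extend to the same holomorphic function $\lambda(\alpha,\beta)$ on $B_0^2$. Setting $\beta=\bar\alpha$ gives
\begin{equation}
\label{eq:modulus}
\rho(|F(\alpha)|^{\circ2})=\rho(|a(\alpha)|^{\circ2})
\end{equation}
near $\alpha_0$. Along any continuation, both sides are Perron roots of irreducible matrices with real-analytic entries. Hence \eqref{eq:modulus} holds for every branch.

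This has two consequences. First, all branches are uniformly bounded, since the entries of a symmetric nonnegative matrix are at most its spectral radius. Second, at a real point,
\[
|\Y|=\one^\top F^{\circ2}\one\le\one^\top|F|^{\circ2}\one\le|\Y|\,\rho(|F|^{\circ2})=|\Y| .
\]
So $F^{\circ2}\ge0$ there, and every branch is real at real points.

\emph{Step 3: an equality case.}
Let $G,G'$ be real symmetric matrices with support $\E$ and rows of Euclidean norm one. We claim that
\begin{equation}
\label{eq:signs}
\det(I-G\circ G')=0\ \Longrightarrow\ G'(y,y')=v_yv_{y'}G(y,y')\text{ for some }v\in\{\pm1\}^\Y .
\end{equation}
Let $v$ be a real fixed vector of $G\circ G'$ with $\max_y|v_y|=1$. At a state with $|v_y|=1$, the relation $v_y=\sum_{y'}G(y,y')G'(y,y')v_{y'}$ is a case of equality in the Cauchy--Schwarz inequality. So $|v_{y'}|=1$ at all neighbours $y'$, and $G'(y,y')v_{y'}=v_yG(y,y')$. The claim follows by connectedness.

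\emph{Step 4: monodromy.}
A loop in $\Omega\setminus Z$ bounds a disc in the convex set $\Omega$. In general position, this disc misses $W$ and the singular locus of $Z$, and meets $Z$ transversally. So the fundamental group of $\Omega\setminus Z$ at $\alpha_0$ is generated by loops that follow a path, run around an arbitrarily small circle about a point $p\in Z\setminus W$, and return along the same path. Let $\widetilde F$ be the branch on $B_0$ produced by such a loop.

By Step 1, there is $\beta_0\in B_0$ with $D(p,\beta_0)D(\alpha_0,\beta_0)\ne0$. Shrink the circle into a ball about $p$ on which $D(\cdot,\beta_0)\ne0$, and perturb the path so that it avoids the hypersurface $\{D(\cdot,\beta_0)=0\}$. For $\beta$ near $\beta_0$, the eigenvalue $\lambda(\cdot,\beta)$ of $a(\cdot)\circ a(\beta)$ continues along this loop and returns to itself. Therefore
\[
\det\big(\lambda(\alpha,\beta)I-\widetilde F(\alpha)\circ F(\beta)\big)=0
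\]
near $(\alpha_0,\beta_0)$, and hence on all of $B_0^2$. For real $\alpha=\beta$ we have $\lambda=1$. By \eqref{eq:signs} and continuity, $\widetilde F$ is the conjugate of $F$ by a constant diagonal sign matrix. The same follows for every loop.

Thus $q=F^{\circ2}$ and the coefficients of
\[
\chi(s,\alpha,\beta)=\det(sI-F(\alpha)\circ F(\beta))
\]
do not depend on the branches chosen. They are bounded, so by Riemann's extension theorem they extend holomorphically to $\Omega$ and $\Omega^2$ respectively. Properties (a) and (b) follow from Step 2 by continuity.

\emph{Step 5: sign changes.}
For real $\alpha,\beta\in\Omega$, let $\Lambda(\alpha,\beta)$ be the largest eigenvalue of $a(\alpha)\circ a(\beta)$. It is real-analytic on the open set $O$ where it is simple. Replacing $\alpha$ by $\theta_x\alpha$ conjugates the matrix by a sign matrix, so $O$ contains the two convex sets $\Omega_+\times\Omega_+$ and $\theta_x\Omega_+\times\Omega_+$.

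These two sets have a common boundary point in $O$. Indeed, take $\alpha_\tau=0$ and $\beta_\tau=\eta>0$ for $\tau\ni x$, and take $\alpha_\tau=2\beta_\tau>0$ fixed for the other pairs. The matrix splits into blocks on $\{x\}$ and on $\X\setminus\{x\}$. As $\eta\to0$, the first block tends to $1$. The Perron root of the second tends to $1-K(P,P')<1$, where $P,P'$ are distinct positive chains on $\X\setminus\{x\}$. So $\Lambda$ is simple for small $\eta$.

The identity $\chi(\Lambda(\alpha,\beta),\alpha,\beta)=0$ holds near $(\alpha_0,\alpha_0)$, and therefore also on $\theta_x\Omega_+\times\Omega_+$. In particular $\chi(1,\theta_x\alpha,\alpha)=0$ for $\alpha\in\Omega_+$. When neither $\alpha$ nor $\theta_x\alpha$ lies in $Z$, \eqref{eq:signs} gives $q(\theta_x\alpha)=q(\alpha)$. Property (c) follows by the identity theorem.
\end{proof}

\paragraph{The limit of rare transitions ---}
The point $\alpha=0$ represents the identity matrix. Expanding there gives a continuous-time chain whose states are subsets of $\Y$. Their cardinalities are the source of the arithmetic.

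\begin{lemma}
\label{lem:limit}
There exist a finite set $\mathcal C$, positive integers $(N_u)_{u\in\mathcal C}$ with sum at most $\bar N$, symmetric nonnegative matrices $(C_\tau)_{\tau\in\T}$ on $\mathcal C$ whose sum has a connected graph, functions $m_x\colon\mathcal C\to\R$, and analytic functions $\ell_u\colon\R^\X\to\R$ with $\ell_u(0)=0$, such that
\begin{align}
N_u&=\sum_x\pi_xm_x(u),\label{eq:mass}\\
\sum_vC_{xz}(u,v)\exp\big(\ell_v(\omega)-\ell_u(\omega)\big)&=m_x(u)\exp(\omega_z-\omega_x)+m_z(u)\exp(\omega_x-\omega_z)\label{eq:eigen}
\end{align}
for all $u\in\mathcal C$, $x\ne z$ and $\omega\in\R^\X$.
\end{lemma}

\begin{proof}
\emph{Step 1: first-order perturbation.}
The monomials $\alpha_\tau$, and $\alpha_\tau\alpha_{\tau'}$ for $\tau\neq\tau'$, are each odd under some $\theta_x$. By Lemma~\ref{lem:continuation},
\[
q(\alpha)=q(0)+\sum_\tau\alpha_\tau^2\,q^\tau+O(\|\alpha\|^3),
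\]
where $q(0)$ is symmetric and stochastic, and each $q^\tau$ is real and symmetric with zero row sums. Moreover $q^\tau\ge0$ on the set of ordered pairs $\mathcal N=\{(y,y')\colon q(0)(y,y')=0\}$. Write $q^H=\sum_\tau H_\tau q^\tau$. For $s,t\in\R^\T$, let $A(s,t)$ be the symmetric matrix on $\X$ with off-diagonal entries $s_{xz}$ and diagonal $-\partial t$.

Let $H\in\C^\T$ have $\re H>0$, and put $\alpha_\tau=\sqrt{\eps H_\tau}$ with $\eps\downarrow0$. The matrix $|q(\alpha)|-q(0)$ equals $\eps|q^H|+o(\eps)$ on $\mathcal N$ and $\eps\re q^H+o(\eps)$ elsewhere. The fixed vectors of $q(0)$ are the functions constant on its communicating classes. We apply first-order perturbation theory for the top eigenvalue of a symmetric matrix to both sides of Lemma~\ref{lem:continuation}(a). Using $q^H\one=0$, we obtain
\begin{equation}
\label{eq:first-order}
\max_f\frac{\sum_{(y,y')\in\mathcal N}\big[\,|q^H(y,y')|\,f_yf_{y'}-\re q^H(y,y')\,f_y^2\,\big]}{\sum_yf_y^2}=\lambda_\pi\big(A(|H|,\re H)\big),
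\end{equation}
where $f\ne0$ ranges over the functions constant on classes.

Join two classes when $\sum_\tau q^\tau$ is positive on some pair between them. The left side of \eqref{eq:first-order} is a maximum over the connected components of this graph. On $\{\re H>0\}$, each entry of $q^H$ in $\mathcal N$ is either identically zero or nowhere zero. So the value on each component is real-analytic in $H$, as is the right side. It follows that a single component achieves equality for all such $H$. From now on we restrict all sums to it. Let $\mathcal C$ be its set of classes, $N_u$ the cardinality of the class $u$, and $N'=\sum_uN_u$.

\emph{Step 2: each transition has one type.}
Put $H=H^0+\mathrm{i}\eta h$, with $H^0>0$ and $h$ real. At $\eta=0$, both sides of \eqref{eq:first-order} are zero, with constant maximizers. Comparing the coefficients of $\eta^2$ gives
\[
\sum_{(y,y')\in\mathcal N}\frac{q^h(y,y')^2}{q^{H^0}(y,y')}=2N'\sum_\tau\frac{h_\tau^2}{H^0_\tau},
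\]
where pairs on which all the $q^\tau$ vanish are omitted. Choosing $h=H^0$ and varying $H^0$ shows that $\sum_{\mathcal N}q^\tau=2N'$ for each $\tau$. Hence the Cauchy--Schwarz inequality $(q^h)^2/q^{H^0}\le\sum_\tau q^\tau h_\tau^2/H^0_\tau$ is an equality at every pair. Taking the ratios $h_\tau/H^0_\tau$ distinct, we find that at most one $q^\tau$ is positive at each pair of $\mathcal N$. Thus $|q^H|=\sum_\tau|H_\tau|q^\tau$ on $\mathcal N$. Define
\[
C_\tau(u,v)=\sum_{(y,y')\in\mathcal N\cap(u\times v)}q^\tau(y,y'),\qquad M(s,t)=\sum_\tau\big[s_\tau C_\tau-t_\tau\diag(C_\tau\one)\big].
\]
Equation \eqref{eq:first-order} becomes
\begin{equation}
\label{eq:pencil}
\lambda_N(M(s,t))=\lambda_\pi(A(s,t))
\end{equation}
for $0<t<s$. By analyticity it holds for all $s>0$ and all real $t$.

\emph{Step 3: eigenvectors.}
Choose $t^x\in\R^\T$ with $\partial t^x=e_x$, and set $m_x=\sum_\tau t^x_\tau\,C_\tau\one$. For $r=(\exp\omega_x)_x$, consider the vector space
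\[
L_r=\{(s,t,\lambda)\colon A(s,t)r=\lambda\diag(\pi)r\}.
\]
Its subset $L_r^+$ where $s>0$ is an open convex cone. It contains $(\one,t_r,0)$, where $t_r=\sum_x\sum_{z\ne x}(r_z/r_x)t^x$. On $L_r^+$ we have $\lambda=\lambda_\pi(A(s,t))$. By \eqref{eq:pencil}, the matrix $\lambda\diag(N)-M(s,t)$ is then positive semidefinite, with kernel spanned by a positive vector. The sum of two such matrices is again one of them, so they all have the same kernel.

Let $R(r)$ span this kernel, with one fixed coordinate equal to $1$. It is analytic in $r$, being the Perron vector at $(\one,t_r,0)$. Also $R(\one)=\one$, because $(\one,\one,0)\in L_\one^+$ and $M(\one,\one)\one=0$. By linearity,
\[
M(s,t)R(r)=\lambda\diag(N)R(r)\qquad\text{for all }(s,t,\lambda)\in L_r .
\]
Set $\ell_u(\omega)=\log R_u(r)$. The element $(0,-\sum_x\pi_xt^x,1)$ of $L_r$ yields \eqref{eq:mass}, and the element $\big(e_{xz},\frac{r_z}{r_x}t^x+\frac{r_x}{r_z}t^z,0\big)$ yields \eqref{eq:eigen}.
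\end{proof}

\paragraph{Occupation numbers ---}
For the network \eqref{eq:network}, the functions $\ell_u$ are linear with integer slopes. Equation \eqref{eq:two} shows that \eqref{eq:eigen} has other solutions on two states. A triangle rules these out.

\begin{lemma}
\label{lem:height}
The data of Lemma~\ref{lem:limit} yield a multiplier $c$ of $\pi$ with $c(\one)=\sum_uN_u$.
\end{lemma}

\begin{proof}
Fix $x\ne z$ and $\omega$, and put $\delta=\omega_z-\omega_x$. On each connected component of $C_{xz}$, equation \eqref{eq:eigen} says that $(\exp\ell_u)_u$ is a positive null vector of a matrix depending only on $\delta$. By the Perron--Frobenius theorem, this vector is unique up to scale. So there are analytic functions $\varphi_{uv}$ of one variable with
\begin{equation}
\label{eq:phi}
\ell_v(\omega)-\ell_u(\omega)=\varphi_{uv}(\omega_z-\omega_x)\qquad\text{whenever }C_{xz}(u,v)>0 .
\end{equation}
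We will show that $\varphi_{uv}'(0)=\pm1$.

Let $\mu_u$ and $\gamma_u$ be the first and second derivatives of $t\mapsto\ell_u(t\omega)$ at $0$. For functions $h$ on $\mathcal C$ and $g$ on $\mathcal C^2$, write
\begin{gather*}
\nabla h(u,v)=h_v-h_u,\qquad\bar h(u,v)=\tfrac12(h_u+h_v),\\
m_x[h]=\sum_um_x(u)h_u,\qquad\av{g}=\sum_{u,v}C_{xz}(u,v)g(u,v),
\end{gather*}
and put $w=(\nabla\mu)^2-\delta^2$. Take the derivatives of order $0$, $1$ and $2$ of \eqref{eq:eigen} along $t\omega$ at $t=0$, multiply by $h_u=\bar h-\frac12\nabla h$, and sum over $u$. Since $\av{g}=0$ for antisymmetric $g$, we get
\begin{align}
(m_x+m_z)[h]&=\av{\bar h},\label{eq:d0}\\
\delta\,(m_x-m_z)[h]&=-\tfrac12\av{\nabla h\,\nabla\mu},\label{eq:d1}\\
\av{\bar h\,w}&=\tfrac12\av{\nabla h\,\nabla\gamma}.\label{eq:d2}
\end{align}
Let $\nu=\mu-\frac12(\omega_x+\omega_z)$, so that $\nabla\nu=\nabla\mu$, $\mu-\omega_x=\nu+\delta/2$ and $\mu-\omega_z=\nu-\delta/2$. The choices $h=1,\gamma,\nu^2$ in \eqref{eq:d2} give, in turn,
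\begin{equation}
\label{eq:three}
\av{w}=0,\qquad\av{\bar\gamma w}=\tfrac12\av{(\nabla\gamma)^2},\qquad\av{\bar\nu\,\nabla\nu\,\nabla\gamma}=\av{\bar\nu^2w}+\tfrac14\av{w^2}.
\end{equation}
For each state define $I_x=m_x[(\mu-\omega_x)\gamma]$ and $T_x=m_x[(\mu-\omega_x)^3]$. These numbers depend on $x$ and $\omega$, but not on the partner $z$. We have $\nabla(\nu\gamma)=\bar\nu\nabla\gamma+\bar\gamma\nabla\nu$ and $\nabla(\nu^3)=(3\bar\nu^2+\frac14(\nabla\nu)^2)\nabla\nu$. So \eqref{eq:d0}, \eqref{eq:d1} and \eqref{eq:three} give
\begin{align*}
\delta(I_x-I_z)&=\delta(m_x-m_z)[\nu\gamma]+\tfrac12\delta^2(m_x+m_z)[\gamma]\\
&=-\tfrac12\av{\bar\nu\,\nabla\nu\,\nabla\gamma}-\tfrac12\av{\bar\gamma w}
=-\tfrac12\av{\bar\nu^2w}-\tfrac18\av{w^2}-\tfrac14\av{(\nabla\gamma)^2},\\[3pt]
\delta(T_x-T_z)&=\delta(m_x-m_z)\big[\nu^3+\tfrac34\delta^2\nu\big]+(m_x+m_z)\big[\tfrac32\delta^2\nu^2+\tfrac18\delta^4\big]\\
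&=-\tfrac32\av{\bar\nu^2w}-\tfrac18\av{(\nabla\nu)^4-\delta^4}
=-\tfrac32\av{\bar\nu^2w}-\tfrac18\av{w^2}.
\end{align*}
With $J_x=T_x-3I_x$, the indefinite terms cancel. Using \eqref{eq:phi},
\begin{equation}
\label{eq:sos}
\delta(J_x-J_z)=\tfrac14\av{w^2}+\tfrac34\av{(\nabla\gamma)^2}=\delta^4\kappa_{xz},\qquad
\kappa_{xz}\doteq\tfrac14\av{(\varphi'(0)^2-1)^2+3\varphi''(0)^2}.
\end{equation}
The constant $\kappa_{xz}=\kappa_{zx}\ge0$ does not depend on $\omega$. Choose $xz$ with $\kappa_{xz}$ largest, a third state $y$, and $\omega$ with $(\omega_x,\omega_y,\omega_z)=(0,1,2)$. Applying \eqref{eq:sos} to the three pairs,
\[
8\kappa_{xz}=J_x-J_z=(J_x-J_y)+(J_y-J_z)=\kappa_{xy}+\kappa_{yz}\le2\kappa_{xz}.
\]
Hence every $\kappa_\tau$ vanishes, and $\varphi'_{uv}(0)=\pm1$ in \eqref{eq:phi}.

Let $n(u)\in\R^\X$ be the gradient of $\ell_u$ at $0$. We have shown that $n(v)-n(u)=\pm(e_z-e_x)$ whenever $C_{xz}(u,v)>0$. By connectedness, after a common translation the $n(u)$ are nonnegative integer vectors with the same coordinate sum. The derivatives of order $0$ and $1$ of \eqref{eq:eigen} read
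\[
\sum_vC_{xz}(u,v)=m_x(u)+m_z(u),\qquad\sum_vC_{xz}(u,v)\varphi'_{uv}(0)=m_x(u)-m_z(u).
\]
Consequently, for all $x\ne z$,
\[
m_x(u)=\sum_{v\colon n(v)=n(u)-e_x+e_z}C_{xz}(u,v)\ \ge0 .
\]
Since $C_{xz}$ is symmetric, for each $j\in\Z^\X$ the number
\[
c_j\doteq\sum_{u\colon n(u)=j+e_x}m_x(u)\ \ge 0
\]
does not depend on $x$. If some $j_z$ is negative, computing $c_j$ with an $x\ne z$ shows that it is zero. So $c=\sum_jc_j\xi^j$ is a homogeneous polynomial with nonnegative coefficients. By \eqref{eq:mass},
\[
(\pi\cdot\xi)\,c(\xi)=\sum_x\pi_x\sum_um_x(u)\,\xi^{n(u)}=\sum_uN_u\,\xi^{n(u)},
\]
which is a nonzero integer polynomial. Thus $c$ is a multiplier, and $c(\one)=\sum_uN_u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Part (i) is Lemma~\ref{lem:two}. Let $d\ge3$.

\paragraph{Sufficiency.}
If $\pi$ is admissible, Lemma~\ref{lem:multiplier} provides a multiplier with positive coefficients, and Lemma~\ref{lem:network} turns it into the linear map required in (ii). The same construction, applied to a multiplier attaining $\Delta(\pi)$, gives a symmetrizer of size $d\,\Delta(\pi)$.

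\paragraph{Necessity.}
If $\U$ has a symmetrizer of size $\bar N$, Lemmas~\ref{lem:nash}--\ref{lem:height} produce a multiplier with $c(\one)\le\bar N$. Hence $\bar N\ge\Delta(\pi)$, and $\pi$ is admissible by Lemma~\ref{lem:multiplier}.

\paragraph{Rational case.}
By Lemma~\ref{lem:multiplier}, $\Delta(\pi)$ is the least common denominator $\Delta$ of $\pi$. The embedding of \cite{ww-reduction}, which splits each state $x$ into $\Delta\pi_x$ equally likely copies, is a symmetrizer of $\V_\pi$ of size $\Delta$. It therefore attains the lower bound. \qed

\end{document}
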